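\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\title{Prime Clusters and the Number of Outer Scenarios in LSMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\NN}{{\mathbb{N}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\nt}[1]{\|#1\|_{\mathbb{T}}}

\begin{document}
\maketitle

\begin{abstract}
Low-discrepancy sequences are recommended as outer scenarios in LSMC because they lead to well-conditioned polynomial regressions. We determine how this depends on the number $s$ of risk drivers when the degree $d$ is fixed. For the first $N$ Halton points, the condition number tends to $1$ if and only if $N/(s\log s)^{2d}\to\infty$. This is roughly the square of the number of random points needed. Sufficiency follows from the large sieve, necessity from the existence of bounded clusters of primes. For Sobol sequences, the worst-case exponent over all direction numbers is also $2d$. For fixed $s$, on the other hand, the condition number converges to $1$ at the sharp rate $N^{-1}\log N$ for both sequences, instead of the known rate $N^{-1}(\log N)^s$.
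\end{abstract}

\section{Introduction}

Least Squares Monte Carlo (LSMC) replaces a nested simulation by a regression. It is used for pricing options, see \cite{LS01}, and for calculating the capital requirements of insurers, see \cite{KNK18}. In the second application, $s$ risk drivers are scaled to $[0,1]^s$. The liabilities are estimated at $N$ \textbf{outer scenarios} $x_0,\ldots,x_{N-1}$ and regressed on $m$ polynomials. The values of the polynomials at the scenarios form the design matrix $X$, and the stability of the regression is measured by the condition number $\kappa_N$ of $\frac1NX^TX$.\\[12pt]
Wei\ss{} and Nikoli\'c \cite{WN18} proved that orthonormal polynomials and a low-discrepancy sequence give $\kappa_N\le\theta$ as soon as
\begin{align}\label{eq:WN}
\frac{N}{(\log N)^s}\ge\frac{\theta+1}{\theta-1}\,CVm.
\end{align}
Here $C$ is the discrepancy constant of the sequence and $V$ bounds the variation of products of two basis functions. Earlier, Migliorati and Nobile \cite{MN15} had shown that about $m^2$ points suffice for tensor product spaces, up to logarithmic factors, and had given a more demanding condition for other downward closed spaces. These are sufficient conditions based on the discrepancy in $[0,1]^s$, and they deteriorate quickly with $s$. The experiments in \cite{WN18} have $s=1$, and those for Halton points in \cite{ASV26} have $s\le3$.\\[12pt]
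In this paper we ask what additional risk drivers really cost when the total degree $d$ stays fixed, so that $m$ is of order $s^d$. The dimension enters \eqref{eq:WN} on both sides, and we treat both. First, the number of Halton points needed to bring $\kappa_N$ close to $1$ has the exact order $(s\log s)^{2d}$, see Theorem~\ref{thm:main}. For comparison, the argument of \cite{WN18} gives the exponent $3d$ if it is applied to $2d$-dimensional projections only, while $O(s^d\log s)$ random points suffice by \cite{CDL13}. Second, the correct exponent of $\log N$ is $1$ in every dimension, see Theorem~\ref{thm:rate}.\\[12pt]
It is well known that two Halton coordinates with nearby large bases are correlated, compare \cite{MC94}, \cite{FL09}. Our lower bound rests on a dependence among $2d$ coordinates which lasts much longer. Concerning the logarithms, Owen and Pan \cite{OP21} showed that for every sequence some integrand of bounded variation needs an exponent of at least $(s-1)/2$, but they found no explicit integrand needing more than $1$. They also observed an apparent error $O(1/N)$ for the product of two centered Halton coordinates. We show that no polynomial needs more than $1$, and we prove their observation. The use of $p$-adic linear forms in logarithms for Halton points is taken from Levin's work on the $L_2$-discrepancy \cite{Lev20}.

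\section{Theoretical Background}

We write $\e(z)=\exp(2\pi iz)$, $\{z\}$ for the fractional part and $\nt{z}$ for the distance to $\ZZ$. The degree $d\ge1$ is fixed. Unless stated otherwise, constants implied by $O$ and $\ll$ depend only on $d$.

\paragraph{Condition number.} Let $L_0=1$, $L_1(z)=\sqrt3(2z-1),\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. The products $L_\nu(z)=\prod_jL_{\nu_j}(z_j)$ with $|\nu|\le d$ are an orthonormal basis of the polynomials of total degree at most $d$. We put $X_{n\nu}=L_\nu(x_n)$ and $G_N=\frac1NX^TX$. Any other orthonormal basis of this space gives the same eigenvalues. With the $L^2$-norm $\|f\|$ and $\|f\|_N^2=\frac1N\sum_{n<N}f(x_n)^2$, the operator norm of $G_N-I$ is
$$\delta_N:=\max\left\{\,\left|\|f\|_N^2-1\right|\ :\ \deg f\le d,\ \|f\|=1\right\}.$$
Taking $f=1$ shows $\lambda_{\min}\le1\le\lambda_{\max}$. Hence $\kappa_N=\lambda_{\max}/\lambda_{\min}$ satisfies
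\begin{align}\label{eq:kappa}
\kappa_N\ge1+\delta_N,\qquad\text{and}\qquad\kappa_N\le\frac{1+\delta_N}{1-\delta_N}\quad\text{if }\delta_N<1.
\end{align}
Every off-diagonal entry of $G_N$ has modulus at most $\delta_N$.

\paragraph{Halton sequence.} If $n=\sum_{a\ge1}n_ap^{a-1}$ in base $p$, let $\phi_p(n)=\sum_an_ap^{-a}$. The \textbf{Halton sequence} is $x_n=(\phi_{p_1}(n),\ldots,\phi_{p_s}(n))$, where $p_j\sim j\log j$ is the $j$-th prime. If $z$ has binary digits $\xi_1,\xi_2,\ldots$, then
\begin{align}\label{eq:digits}
1-2z=\sum_{a\ge1}2^{-a}(-1)^{\xi_a}.
\end{align}
In base $2$ we have $\sum_{n<N}(-1)^{n_a}=2^a\nt{N/2^a}$. So for any sequence with first coordinate $\phi_2$, the entry of $G_N$ belonging to $1$ and $L_1(z_1)$ gives
\begin{align}\label{eq:vdc}
N\delta_N\ge\sum_{n<N}(1-2\phi_2(n))=\sum_{a\ge1}\nt{N/2^a}\ge\frac12.
\end{align}

\paragraph{Sobol sequences.} A \textbf{binary digital sequence} is given by $s$ infinite matrices over $\mathbb F_2$ with finitely many ones per column. If $c_{j,a}$ is row $a$ of matrix $j$, then digit $a$ of coordinate $j$ of $x_n$ is the scalar product of $c_{j,a}$ with $(n_1,n_2,\ldots)$. It is a \textbf{$(t,s)$-sequence} if, for all $a_1,\ldots,a_s\ge0$, the rows $c_{j,a}$ with $a\le a_j$ are linearly independent when cut after $t+\sum a_j$ entries, see \cite{Nie92}.

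Let $\pi_1(z)=z$, and let $\pi_2,\pi_3,\ldots$ be all primitive polynomials over $\mathbb F_2$, ordered by their degrees $g_j$. There are $\varphi(2^g-1)/g=2^{g-o(g)}$ of degree $g$, so $2^{g_s}=s^{1+o(1)}$. Let $\sigma$ be the left shift of binary sequences. The matrices of a \textbf{Sobol sequence} are upper triangular with unit diagonal and satisfy
$$\pi_j(\sigma)c_{j,a}=c_{j,a-g_j},\qquad\text{where }c_{j,a}=0\text{ for }a\le0.$$
The entries above the diagonal in the first $g_j$ columns are free and encode the \textbf{direction numbers}. Thus $c_{j,1}$ can be any sequence in the kernel of $\pi_j(\sigma)$ which starts with $1$. The first coordinate is $\phi_2$. The following standard fact implies the $(t,s)$-property with $t=\sum(g_j-1)$, as well as its refinement in \cite{Tez13}.
\begin{lem}\label{lem:rec}
Let $\pi_j(\sigma)^{a_j}y_j=0$ for all $j$. If the first $\sum a_jg_j$ entries of $\sum y_j$ vanish, then all $y_j$ are zero.
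\end{lem}
\begin{proof}
The sum satisfies a linear recurrence of order $\sum a_jg_j$, so it is zero. The kernels of pairwise coprime polynomials in $\sigma$ form a direct sum.
\end{proof}

\paragraph{The large sieve.} We need the two-sided form of the large sieve. It follows from the cosecant form of Hilbert's inequality, \cite{MV74}, Theorem~1, by expanding the square and summing over $n$.
\begin{thm}[Montgomery--Vaughan]\label{thm:sieve}
Let $\alpha$ run through a finite set of reals with $\nt{\alpha-\alpha'}\ge\Delta>0$ for $\alpha\ne\alpha'$. Then for all complex $u_\alpha$
$$\Bigl|\sum_{n<N}\Bigl|\sum_\alpha u_\alpha\e(n\alpha)\Bigr|^2-N\sum_\alpha|u_\alpha|^2\Bigr|\le\Delta^{-1}\sum_\alpha|u_\alpha|^2.$$
\end{thm}

\paragraph{Clusters of primes.} The next result is \cite{May16}, Theorem~3.4, applied to a fixed admissible set and to intervals of length $y^{3/5}$.
\begin{thm}[Maynard]\label{thm:maynard}
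For every $k$ there is $H=H(k)$ such that, for all large $y$, the interval $[y,y+2y^{3/5}]$ contains primes $\ell_1<\ldots<\ell_k\le\ell_1+H$.
\end{thm}

\paragraph{Linear forms in logarithms.} Our last tool is a special case of the main estimate of \cite{Yu07}. It is used only in Theorem~\ref{thm:rate}.
\begin{thm}[Yu]\label{thm:yu}
Let $\gamma_1,\ldots,\gamma_k$ be nonzero rationals, where numerator and denominator of $\gamma_i$ have modulus at most $H_i$ and $H_i\ge3$. Let $a_i$ be integers with $|a_i|\le A$, where $A\ge3$. If $\Lambda=\prod\gamma_i^{a_i}-1\ne0$, then for every prime $p$ the $p$-adic valuation of $\Lambda$ is at most $C(k,p)\log A\prod_i\log H_i$.
\end{thm}

\section{Regression design for many risk drivers}

\paragraph{Calculation of $X^TX$.} We first consider step functions in place of polynomials. Put $b_j=p_j$ for the Halton sequence and $b_j=2^{g_j}$ for a Sobol sequence. In both cases $b_j\ge j$. Given $B\ge b_s$, let $q_j=b_j^{a_j}$ be the largest power of $b_j$ not exceeding $B$. Then $q_j\ge\max(j,\sqrt B)$, and hence
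\begin{align}\label{eq:eta}
\sum_jq_j^{-2}\ll B^{-1/2}.
\end{align}
Divide the cube into half-open cells with side lengths $1/q_j$. Let $W$ be the span of those functions which are constant on cells and depend on at most $d$ variables.
\begin{lem}\label{lem:step}
For both sequences and all $F\in W$ we have
$$\left|\|F\|_N^2-\|F\|^2\right|\le\frac{B^{2d}}{N}\|F\|^2.$$
\end{lem}
\begin{proof}
For the Halton sequence, the $q_j$ intervals in direction $j$ correspond to the residues of $n$ modulo $q_j$. Therefore $F(x_n)=\sum u_\alpha\e(n\alpha)$, where the $\alpha\in[0,1)$ are distinct fractions with denominators at most $B^d$. By the Chinese remainder theorem, $\prod q_j$ consecutive points visit every cell once, so $\sum|u_\alpha|^2=\|F\|^2$. Now apply Theorem~\ref{thm:sieve} with $\Delta=B^{-2d}$.

For a Sobol sequence put $M=2d\lfloor\log_2B\rfloor$. The first $a_jg_j$ rows of matrix $j$ are independent and lie in the kernel of $\pi_j(\sigma)^{a_j}$. By Lemma~\ref{lem:rec}, these rows, taken for at most $2d$ coordinates, stay independent when cut after $M$ entries. Hence each block $l2^M\le n<(l+1)2^M$ integrates step functions of at most $2d$ variables exactly, and so it integrates $F^2$ exactly. As $F^2\ge0$, the incomplete last block causes an error of at most $2^M\|F\|^2/N$.
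\end{proof}
Next we evaluate a single entry of $G_N$ for the Halton sequence. Let $k=2d$, and let $\ell=\ell_1<\ldots<\ell_k\le\ell+H(k)$ be primes not exceeding $p_s$, with product $Q$. Splitting them into two groups of $d$ shows that
$$T_N:=\frac1N\sum_{n<N}\prod_{i=1}^kL_1(\phi_{\ell_i}(n))$$
is an off-diagonal entry of $G_N$.
\begin{lem}\label{lem:entry}
There are an integer $1\le A\le A_0(d)$ and a real $\gamma$ with $|\gamma|\gg1$, depending only on the differences $h_i=\ell_i-\ell$, such that for $N\ge Q$ and $\tau=AN/Q$
$$T_N=\frac{\gamma}{\pi\tau}\sum_{l\ge1}\frac{\sin2\pi l\tau}{l^{k+1}}+O(\ell^{-1/3}).$$
\end{lem}
\begin{proof}
We may assume that $\ell$ is large. With $\psi(z)=\{z\}-\frac12$ we have $L_1(\phi_{\ell_i}(n))=\sqrt{12}\,\psi(n/\ell_i)+O(1/\ell)$. Put $K=\lceil\sqrt\ell\,\rceil$. The Fej\'er mean
$$\psi_K(z)=-\sum_{0<|r|<K}\Bigl(1-\frac{|r|}K\Bigr)\frac{\e(rz)}{2\pi ir}$$
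satisfies $|\psi_K|\le\frac12$ and $|\psi(z)-\psi_K(z)|\le\min(1,1/(K\nt z))$. Replacing $\psi$ by $\psi_K$ in all factors therefore changes the average by $O(\ell^{-1/2}\log\ell)$. Multiplying out, we obtain the frequencies
$$\sum_i\frac{r_i}{\ell_i}=\frac{R_r(\ell)}Q,\qquad R_r(z):=\sum_ir_i\prod_{j\ne i}(z+h_j),\qquad0<|r_i|<K.$$
The polynomial $R_r$ has degree less than $k$ and integer coefficients of size $O(K)$. If it is not constant, then $\ell/2\le|R_r(\ell)|\le Q/2$. In that case the average of $\e(nR_r(\ell)/Q)$ over $n<N$ has modulus at most $Q/(N\ell)\le1/\ell$. All such $r$ together contribute $O((\log\ell)^k/\ell)$.

Since $R_r(-h_i)=r_i\prod_{j\ne i}(h_j-h_i)$, the vectors $r\in\ZZ^k$ with constant $R_r$ are the integer multiples of one vector $v$, and no $v_i$ is zero. We choose its sign such that $A:=R_v>0$. There are only finitely many patterns $(h_i)$, so $A$ and $v$ are bounded in terms of $d$. The term with $r=lv$, $l\ne0$, equals
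$$\frac{\gamma}{l^k}\prod_i\Bigl(1-\frac{|lv_i|}K\Bigr)_+\cdot\frac1N\sum_{n<N}\e\Bigl(\frac{lAn}Q\Bigr),\qquad\gamma:=\frac{(-12)^d}{(2\pi)^k\,v_1\cdots v_k}.$$
We replace the product by $1$ and the average by $\int_0^1\e(l\tau z)\,\mathrm dz$. This costs $O(l^{-k}\min(1,|l|/K))$ for each $l$, and $O(K^{-1}\log K)$ in total. Combining $l$ with $-l$ gives the claim.
\end{proof}

\paragraph{The main result.} The two lemmas lead to matching bounds.
\begin{thm}\label{thm:main}
There are constants $c_d,C_d>0$, independent of $s$ and $N$, such that the following holds.
\begin{itemize}
\item[(i)] For the Halton sequence and every Sobol sequence,
$$\delta_N\le\frac{b_s^{2d}}N+C_dN^{-1/(8d+1)}\qquad\text{for all }N\ge b_s^{2d}.$$
\item[(ii)] For the Halton sequence,
$$\delta_N\ge c_d\min\Bigl(1,\frac{p_s^{2d}}N\Bigr)\qquad\text{for all }N\le p_s^{2d+1/4}.$$
\item[(iii)] For every large $s$ there are a Sobol sequence and a power of two $N=s^{2d+o(1)}$ with $\delta_N\ge(3/4)^d$.
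\end{itemize}
In particular, as $s\to\infty$, the Halton sequence has $\kappa_N\to1$ if and only if $N/(s\log s)^{2d}\to\infty$.
\end{thm}
For fixed $\theta>1$ and $s\to\infty$, part (i) and \eqref{eq:kappa} replace condition \eqref{eq:WN} by
$$N\ge(1+o(1))\,\frac{\theta+1}{\theta-1}\,b_s^{2d}.$$
For Halton points and $\theta<1+c_d$ this is optimal up to a factor depending on $d$. Moreover, $N^{-1/(8d+1)}\le p_s^{2d}/N$ in the range of (ii). So $\delta_N$ has the exact order $p_s^{2d}/N$ for every $N$ between $p_s^{2d}$ and $p_s^{2d+1/4}$.
\begin{proof}
(i) Take $B=\max(b_s,N^{4/(8d+1)})$, so that $B^{2d}\le N$. Let $E$ denote averaging over cells. For $1\le i\le d$ write $L_i(z_j)=EL_i(z_j)+U_{j,i}(z_j)$, where $|U_{j,i}|\ll1/q_j$. Let $f=\sum_{|\nu|\le d}u_\nu L_\nu$ have norm $1$. Multiplying out gives
$$f=\sum_{|\mu|\le d}U_\mu\,Ef_\mu,\qquad U_\mu=\prod_{j:\,\mu_j>0}U_{j,\mu_j},\qquad f_\mu=\sum_\nu u_{\mu+\nu}L_\nu.$$
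In the last sum, $\nu$ has support disjoint from that of $\mu$, and $|\mu+\nu|\le d$. The term $\mu=0$ is $Ef$. Every coefficient of $f$ occurs in at most $2^d$ of the $f_\mu$, so $\sum\|f_\mu\|^2\le2^d$. By \eqref{eq:eta} we have $\sum_{\mu\ne0}\sup|U_\mu|^2\ll B^{-1/2}$. The Cauchy--Schwarz inequality yields at every point
$$|f-Ef|^2\ll B^{-1/2}\sum_\mu(Ef_\mu)^2.$$
Each $Ef_\mu$ lies in $W$, and Lemma~\ref{lem:step} gives $\|Ef_\mu\|_N^2\le2\|Ef_\mu\|^2\le2\|f_\mu\|^2$. Hence both $\|f-Ef\|$ and $\|f-Ef\|_N$ are $O(B^{-1/4})$. Applying the lemma to $Ef$, we get
$$\left|\|f\|_N^2-1\right|\le\left|\|Ef\|_N^2-\|Ef\|^2\right|+O(B^{-1/4})\le\frac{B^{2d}}N+O(B^{-1/4}).$$
By the choice of $B$, this proves (i).

(ii) By \eqref{eq:vdc} we may assume that $N$ is large in terms of $d$. Put $k=2d$ and
$$J=\lceil2N/p_s^k\rceil,\qquad\beta=\frac1{4A_0},\qquad y=\Bigl(\frac N{J+\beta}\Bigr)^{1/k}.$$
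Either $J=1$, or $J\le4N/p_s^k\le4p_s^{1/4}$ and $y^k\ge p_s^k/8$. In both cases $J\ll y^{1/4}$. Thus $N\ll y^{k+1/4}$, and $y$ is large as well.

Take the primes from Theorem~\ref{thm:maynard}. They do not exceed $p_s$, because $y\le2^{-1/k}p_s$. Their product satisfies $y^k\le Q\le y^k(1+O(y^{-2/5}))$. As $Jy^{-2/5}$ is small, it follows that
$$J+\beta/2\le N/Q\le J+\beta.$$
Whatever the value of $A\le A_0$ in Lemma~\ref{lem:entry}, we obtain $\beta/2\le\{\tau\}\le1/4$ and $\tau\ll J$. From $|\sin lz|\le l|\sin z|$ we get
$$\sum_{l\ge1}\frac{\sin2\pi l\tau}{l^{k+1}}\ge\Bigl(1-\sum_{l\ge2}l^{-2}\Bigr)\sin2\pi\tau\gg1.$$
The main term of $T_N$ therefore has modulus $\gg1/J\gg y^{-1/4}$ and dominates the error $O(y^{-1/3})$. Hence $\delta_N\ge|T_N|\gg1/J\gg\min(1,p_s^k/N)$.

(iii) All primitive polynomials of degree $g=g_s-1$ occur among $\pi_2,\ldots,\pi_s$. A \emph{configuration} consists of $d$ of them, together with one of the $2^{g-1}$ possible first rows for each. There are $2^{2dg-o(g)}=s^{2d+o(1)}$ configurations. Let $N=2^M$ be the largest power of two strictly below their number. Then $M\ge(2d-1)g$ for large $s$.

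By the pigeonhole principle, the row sums of two different configurations agree in the first $M$ entries. If they shared a polynomial, at most $2d-1$ polynomials would be involved, and Lemma~\ref{lem:rec} would force the configurations to be equal. So they involve a set $u$ of $2d$ different coordinates, and we can choose direction numbers which realize all $2d$ rows.

Now expand the off-diagonal entry $\frac1N\sum_{n<N}\prod_{j\in u}L_1(x_{n,j})$ by \eqref{eq:digits}. It is a sum, with positive coefficients, of averages of characters of $\mathbb F_2^M$, and each average is $0$ or $1$. The term formed from the first digits has coefficient $(3/4)^d$ and average $1$. This proves (iii).

The final assertion follows from (i), (ii) and \eqref{eq:kappa}.
\end{proof}

\paragraph{The rate of convergence.} We now fix the sequence, and with it $s$, and let $N\to\infty$. In this paragraph, implied constants may depend on the sequence and on the polynomials involved. Put $S_p(N)=\sum_{n<N}(\phi_p(n)-\frac12)$, and let $\Gamma_j$ be the matrix with entries $\int\partial_j(L_\nu L_\mu)$.
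\begin{thm}\label{thm:rate}
For every binary digital $(t,s)$-sequence and for the Halton sequence,
$$\kappa_N-1=O(N^{-1}\log N).$$
For Sobol and Halton sequences this order is attained for infinitely many $N$. For the Halton sequence, more precisely,
\begin{align}\label{eq:exact}
X^TX=N\cdot I+\sum_{j=1}^sS_{p_j}(N)\,\Gamma_j+O(1).
\end{align}
\end{thm}
Thus, up to a bounded error, the Halton matrix only sees one-dimensional projections. For $s=1$ we have $\Gamma_1=vv^T-ww^T$ with $v=(L_i(1))_i$ and $w=(L_i(0))_i$. Its nonzero eigenvalues are $\pm m\sqrt{m^2-1}$. So the quantity behind Figure~1 of \cite{WN18}, where $m=3$, is $N(\kappa_N-1)=6\sqrt2\sum_a\nt{N/2^a}+O(1)$.
\begin{proof}
For $N=(4^l-1)/3$ we have $\nt{N/2^a}\ge\frac14$ for $1\le a\le2l$. The lower bound therefore follows from \eqref{eq:kappa} and \eqref{eq:vdc}. For the other statements it suffices to estimate
$$D_N(f):=\sum_{n<N}f(x_n)-N\int f$$
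for an arbitrary polynomial $f$.

\emph{Digital sequences.} For a finite set $K\subset\NN$ let $w_K(z)=\prod_{a\in K}(-1)^{\xi_a}$ and $\deg K=\max K$, with $\deg\emptyset=0$. Multiplying out \eqref{eq:digits} expands every power of $z$ in the form
\begin{align}\label{eq:walsh}
z^i=\sum_K2^{-\deg K}\omega_i(K)\,w_K(z),\qquad\sup_a\sum_{\deg K=a}|\omega_i(K)|\ll1.
\end{align}
Indeed, a term with $\deg K=a$ needs at least one factor $2^{-a}(-1)^{\xi_a}$.

For a tuple $\mathbf K=(K_1,\ldots,K_s)$ of sets, not all empty, put $\deg\mathbf K=\sum\deg K_j$. Let $\rho(\mathbf K)$ be the position of the first nonzero entry of $\sum_j\sum_{a\in K_j}c_{j,a}$. The $(t,s)$-property gives
\begin{align}\label{eq:rho}
\rho(\mathbf K)\le\deg\mathbf K+t.
\end{align}
The sum of $\prod_jw_{K_j}(x_{n,j})$ vanishes over each block $l2^{\rho(\mathbf K)}\le n<(l+1)2^{\rho(\mathbf K)}$. Hence a monomial $f=\prod z_j^{\nu_j}$ satisfies
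$$|D_N(f)|\le\sum_{\mathbf K}2^{-\deg\mathbf K}\min(N,2^{\rho(\mathbf K)})\prod_j|\omega_{\nu_j}(K_j)|.$$
By symmetry it is enough to treat the tuples in which $a:=\deg K_1$ is the largest of the degrees. Call such a tuple \emph{resonant} if $\rho(\mathbf K)\ge\deg\mathbf K+t-a/2$. By \eqref{eq:walsh}, the others contribute $\ll\sum_a(a+1)^{s-1}2^{t-a/2}\ll1$.

We claim that a resonant tuple is determined by $K_1$ and the integers $\lfloor2s\deg K_j/a\rfloor\in\{0,\ldots,2s\}$, $j\ge2$. Suppose that resonant tuples $\mathbf K\ne\mathbf K'$ share these data and that $\deg\mathbf K\le\deg\mathbf K'$. Their componentwise symmetric difference $\mathbf K''$ has an empty first component. Therefore
$$\deg\mathbf K''\le\deg\mathbf K-a+(s-1)\frac a{2s}<\deg\mathbf K-\frac a2.$$
But $\rho(\mathbf K'')\ge\min(\rho(\mathbf K),\rho(\mathbf K'))\ge\deg\mathbf K+t-a/2$, which contradicts \eqref{eq:rho}.

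So each $K_1$ belongs to at most $(2s+1)^{s-1}$ resonant tuples. By \eqref{eq:walsh} and \eqref{eq:rho}, the resonant tuples contribute $\ll\sum_a\min(N2^{-a},2^t)\ll\log N$.

\emph{Halton sequence, one variable.} We prove
\begin{align}\label{eq:DN}
D_N(f)=\sum_jS_{p_j}(N)\int\partial_jf+O(1),
\end{align}
which gives \eqref{eq:exact}. For functions of one coordinate, with base $p$, the argument is classical, compare \cite{HL89}. The range $n<N$ splits into blocks, fewer than $p$ of each length $q=p^a$, whose images under $\phi_p$ are grids $\{(i+u)/q:0\le i<q\}$ with $0\le u<1$. By the Euler--Maclaurin formula, such a block contributes $(u-\frac12)(f(1)-f(0))+O(1/q)$ to $D_N(f)$. It contributes exactly $u-\frac12$ to $S_p(N)$. This proves \eqref{eq:DN} in this case, and also $S_p(N)\ll\log N$.

\emph{Halton sequence, several variables.} By linearity, it remains to treat $f=L_\nu$ with at least two nonzero $\nu_j$. Then all $\int\partial_jf$ vanish, and we have to show $D_N(f)\ll1$. Writing the digits as $n_a=p\{n/p^a\}-\{n/p^{a-1}\}$ gives
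$$\phi_p(n)=\Bigl(p-\frac1p\Bigr)\sum_{a\ge1}p^{-a}\Bigl\{\frac n{p^a}\Bigr\}.$$
Moreover, $\{n/q\}$ is a linear combination of the $\e(rn/q)$, $-q/2<r\le q/2$, with coefficients of modulus at most $1/\bar r$, where $\bar r=\max(1,|r|)$. A monomial $\phi_{\ell_1}(n)\cdots\phi_{\ell_k}(n)$, in which primes may be repeated, thus becomes an absolutely convergent series indexed by $a\in\NN^k$ and $r$. Its terms are
$$O\Bigl(\frac1{Q\,\bar r_1\cdots\bar r_k}\Bigr)\e(n\alpha),\qquad\alpha=\sum_i\frac{r_i}{q_i},\quad q_i=\ell_i^{a_i},\quad Q=q_1\cdots q_k.$$
Call a term \emph{mixed} if the reduced denominator of $\alpha$ has two different prime factors. In each nonconstant factor $L_{\nu_j}(\phi_{p_j}(n))$ of $f(x_n)$, the terms with integer frequency add up to the mean value over $n$, which is $\int L_{\nu_j}=0$. Hence the terms of $f(x_n)$ which are not mixed cancel.

For a mixed term write $\alpha\equiv w/Q \pmod 1$ with $-Q/2<w\le Q/2$. Then $w\ne0$ and $|\sum_{n<N}\e(n\alpha)|\le Q/|w|$. It therefore suffices to prove for each monomial that
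$$\sum_{a\in\NN^k}\Sigma(a)<\infty,\qquad\text{where }\Sigma(a):=\sum_{r\text{ mixed}}\frac1{|w|\,\bar r_1\cdots\bar r_k}.$$
Let $A=\max a_i$ be large, say $A=a_1$, and put $T=A^{2k+1}$. The sum of $1/\bar r_i$ over its range is $O(A)$, and so is that of $1/|w|$. The terms with $|w|>T$ thus contribute $O(A^k/T)$ to $\Sigma(a)$. So do those with $|r_i|>T$ for some $i$, because $r_i$ is determined by $w$ and the other $r_j$.

No further terms exist. Indeed, suppose that $|w|$ and all $|r_i|$ are at most $T$. We have $w\equiv r_1q_2\cdots q_k\pmod{q_1}$ and $0<|w|<q_1$, so $r_1\ne0$. The number
$$\Lambda=\frac{r_1}w\,\ell_2^{a_2}\cdots\ell_k^{a_k}-1$$
is not zero, since otherwise $\alpha\equiv r_1/q_1$ and the term would not be mixed. Its $\ell_1$-adic valuation is at least $A-\log_2T$, whereas Theorem~\ref{thm:yu} bounds it by $O((\log A)^2)$. This is impossible for large $A$.

Hence $\Sigma(a)\ll A^{-k-1}$. Only $O(A^{k-1})$ vectors $a$ have maximum $A$, so the series converges.
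\end{proof}

\paragraph{Summary.} For fixed degree, the design variables act as follows.
\begin{itemize}
\item The number of risk drivers $s$ determines when $\kappa_N$ gets close to $1$. For Halton points this happens at the order $(s\log s)^{2d}$.
\item The number of scenarios $N$ eventually enters through $N^{-1}\log N$. Here $s$ affects the constant, but not the power of the logarithm.
\item A low-discrepancy sequence need not be the most economical choice. Since $\sum_\nu L_\nu^2\le3^dm$, the bound of \cite{CDL13} gives $\kappa_N\to1$ in probability for independent uniform points as soon as $N/(s^d\log s)\to\infty$.
\end{itemize}
Our lower bound is asymptotic in nature. The constant $c_d$ inherits the size of $H$ in Maynard's theorem and is very small, so Theorem~\ref{thm:main} does not determine the cost of a large tolerance $\theta$. Halton points lose against random points there too. To see this, let $s\ge2d$ and $N\ge p_s$, and let $f$ be the sum of all products of $d$ different $L_1(z_j)$ with $j\ge s/2$. For $n\le p_{\lceil s/2\rceil}/4$, all these coordinates of $x_n$ are at most $1/4$. Hence $|f(x_n)|\gg s^d$, while $\|f\|^2\ll s^d$, and so $\kappa_N\gg s^{d+1}(\log s)/N$.\\[12pt]
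For $d\ge2$ and large $\theta$, the exponent of $s$ therefore lies between $d+1$ and $2d$, and we leave its value open. We also do not know whether well-chosen direction numbers can lower the exponent for Sobol sequences from $2d$ to $d$.

\end{document}
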